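# How often do Gaussian matrices share an invariant cone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for fixed $m\ge 2$ and $d\to\infty$, $m$ independent real $d\times d$ matrices with independent standard Gaussian entries have a common invariant proper cone with probability $(m\,e^{1-m})^{d/2+o(d)}$. The result extends to compact families of linear combinations of a fixed number of such matrices, whose normalized coefficient vectors lie in an open hemisphere. The exponential rate then depends only on the angular radius of the set of those vectors. The existence of the cone is governed by a sharp threshold for the Perron eigenvalue of the mean matrix. For independent matrices, we also find the large deviation rate, on the scale $\log d$, of the number of iterations of the Primal-Dual Algorithm of Mejstrik and Protasov.

## 1. Introduction

Let $\mathcal A$ be a compact family of real $d\times d$ matrices. By a *cone* we mean a proper one: closed, convex, pointed, and with a nonempty interior. A cone $K$ is *invariant* for $\mathcal A$ if $AK\subset K$ for every $A\in\mathcal A$. We ask how likely a Gaussian family of large dimension is to have such a cone. The cone is not prescribed and may depend on the matrices in an arbitrary way.

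**1.1. Motivation.** A common invariant cone brings the Perron–Frobenius theory to a matrix family and makes its joint spectral characteristics much easier to compute. Mejstrik and Protasov [MP] gave algorithms that search for such a cone or certify its absence. They tested them on Gaussian pairs in which both matrices have a Perron eigenvalue. A cone was constructed in 68%, 36%, 20% and 13% of the tests for $d=2,3,4,5$. For $d=17$, their Primal-Dual Algorithm excluded it in 96% of the tests. They also observed that this algorithm usually needs very few iterations.

Two questions come out of these experiments. At what rate does the share of families with an invariant cone decay? How long can the Primal-Dual Algorithm run on a random input? We answer both on the exponential scale.

**1.2. What is known?** The invariant cone problem was solved for one matrix in [V], and for families of $2\times2$ matrices and some other classes in [EMT, RSS]. In general it is algorithmically undecidable [P]. By the criterion of [P], a finite irreducible family has an invariant cone precisely when its $L_1$-spectral radius $\rho_1$ equals the Perron eigenvalue of its mean matrix.

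The probabilistic results closest to ours concern a single real Gaussian matrix. Its eigenvalue of largest modulus is real with probability tending to zero [RS]. If the entries have variance $1/d$, then a real eigenvalue beyond a point $\mu>1$ appears with probability $e^{-dI(\mu)+o(d)}$, where

$$
I(\mu)\ =\ \frac{\mu^2-1}{2}\ -\ \log\mu ;
$$

see [XZ, Theorem 1.2] and the earlier work cited there. The trapping of trajectories of a random piecewise linear system in a given half-space is studied in [DB]. We know of no earlier asymptotic result on the probability of a common invariant cone.

**1.3. Why simple estimates are not enough.** Fixing the cone in advance can give a wrong order of magnitude: the positive orthant is invariant with probability $2^{-md^2}$.

The criterion of [P] requires a lower bound for $\rho_1$. For entries of variance $1/d$, the bound by determinants gives asymptotically $\rho_1\ge e^{-1/2}$. This says nothing for a pair, whose mean matrix has spectral radius close to $2^{-1/2}>e^{-1/2}$. Moreover, the event we study is exponentially rare, so an estimate valid with probability $1-o(1)$ cannot give its rate. The exceptional set must be superexponentially small.

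**1.4. Outline of the results.** In Section 2 we define Gaussian families and state Theorem 1, which gives the exponential rate of the probability of an invariant cone. For $m$ independent matrices the rate is $I(\sqrt m)$. Theorem 2 explains this number. Let the entries have variance $1/d$. Then the cone appears when the Perron eigenvalue of the mean matrix crosses $1$, whereas its typical spectral radius is $1/\sqrt m$. Thus, on the exponential scale, one outlying eigenvalue of one matrix accounts for the whole event.

In Section 3 we exclude invariant cones below the threshold, with a superexponentially small exceptional probability. In Section 4 we construct a cone above the threshold. In Section 5 we prove that, for independent matrices, the Primal-Dual Algorithm makes more than $\tau\log d$ iterations with probability $e^{-dI(\mu_\tau)+o(d)}$, where $\mu_\tau=\max\{1,\sqrt m\,e^{-1/(4\tau)}\}$ (Theorem 3). Section 6 contains examples.

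**1.5. Notation.** Vectors are written in bold, $(\cdot,\cdot)$ is the scalar product, and $\|\cdot\|$ is the Euclidean or the operator norm. We write $\rho(A)$ for the spectral radius and call it the *Perron eigenvalue* if it is an eigenvalue of $A$. Further, $s(X)=\min_{\|\mathbf z\|=1}\|X\mathbf z\|$, $P_W$ is the orthogonal projection onto $W$, $K^*$ is the dual cone, and $\operatorname{co}$ is the convex hull.

All limits are taken as $d\to\infty$, and all estimates are claimed for large $d$. The constants $c,C>0$ do not depend on $d$ and may change from line to line.

A matrix of any size is called *Gaussian* if its entries are independent $N(0,1/d)$ variables. For a Gaussian $k'\times k$ matrix $\Gamma$ and $a>0$, we have [DS]

$$
\mathbb P\bigl(\|\Gamma\|>\sqrt{k'/d}+\sqrt{k/d}+a\bigr)\ \le\ e^{-da^2/2}. \tag{1}
$$

## 2. Gaussian families and the threshold

Fix $m\ge2$, and let $G_1,\dots,G_m$ be independent Gaussian $d\times d$ matrices. For $\mathbf t\in\mathbb R^m$, let $G(\mathbf t)$ be their linear combination with the vector of coefficients $\mathbf t$. Orthonormal vectors $\mathbf t$ give independent Gaussian matrices.

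**Definition 1.** Let $T$ be a compact subset of the unit sphere of $\mathbb R^m$ that spans $\mathbb R^m$, does not depend on $d$, and satisfies $0\notin\operatorname{co}T$. We call $\mathcal A=\{G(\mathbf t):\mathbf t\in T\}$ a *Gaussian family*. Its *mean matrix* is $\bar A=G(\bar{\mathbf t})$, where $\bar{\mathbf t}$ is the point of $\operatorname{co}T$ nearest to the origin.

We put
$$\sigma=\|\bar{\mathbf t}\|\in(0,1),\qquad \mathbf u=\bar{\mathbf t}/\sigma,\qquad B=G(\mathbf u).$$
Thus $B$ is Gaussian, $\bar A=\sigma B$, and $(\mathbf u,\mathbf t)\ge\sigma$ on $T$. Geometrically, $\sigma=\cos\varphi$, where $\varphi$ is the angular radius of the smallest spherical cap containing $T$.

If $T$ is the standard basis, then $\mathcal A=\{G_1,\dots,G_m\}$, the matrix $\bar A$ is the arithmetic mean, and $\sigma=1/\sqrt m$. We refer to this as the *independent case*.

**Remark 1.** Positive multiples of the matrices have the same invariant cones, so the normalizations are harmless. If $0\in\operatorname{co}T$, then an invariant cone would satisfy $G(\mathbf t)K\subset K\cap(-K)$ for some $\mathbf t\in T$. Hence in this case there is almost surely no invariant cone.

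**Theorem 1.** *A Gaussian family has an invariant cone with probability*

$$
e^{-dI(1/\sigma)+o(d)}\ =\ \left(\frac{e^{-\tan^2\varphi}}{\cos^2\varphi}\right)^{d/2+o(d)} .
$$

*In the independent case, this probability is $(m\,e^{1-m})^{d/2+o(d)}$.*

We derive Theorem 1 from the following threshold property.

**Theorem 2.** *Let $\mathcal A$ be a Gaussian family and let $\lambda>0$ be fixed.*

**a)** *If $\lambda<1$, then the probability that $\mathcal A$ has an invariant cone and $\rho(\bar A)\le\lambda$ is at most $e^{-c\,d\log d}$.*

**b)** *If $\lambda>1$, then, given that $\bar A$ has a real eigenvalue in $[\lambda,\infty)$, the conditional probability that $\mathcal A$ has an invariant cone tends to $1$.*

To work with a real eigenvalue of $B$, we use the change of variables of Edelman, Kostlan and Shub in its integrated form.

**Theorem A** [EKS, Section 3]. *Let $F(\mu,B)\ge0$ be measurable and invariant under orthogonal conjugations of $B$. Then*

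$$
\mathbb E\sum_{\mu}F(\mu,B)\ =\ \frac{(d/2)^{d/2}}{\Gamma(d/2)}\int_{\mathbb R}e^{-d\mu^2/2}\ \mathbb E\left[\,|\det(\mu\,\mathrm{Id}-D)|\ F\left(\mu,\begin{bmatrix}\mu&\mathbf b^T\\0&D\end{bmatrix}\right)\right]d\mu .
$$

*The sum is over the real eigenvalues of $B$. The vector $\mathbf b\in\mathbb R^{d-1}$ and the $(d-1)\times(d-1)$ matrix $D$ are independent and Gaussian.*

For $\mu>1$, put $\Delta=\det(\mathrm{Id}-D/\mu)$. Distinct principal minors of $D$ are uncorrelated, and hence

$$
\mathbb E\,\Delta=1,\qquad \mathbb E\,\Delta^2=\sum_{k}\binom{d-1}{k}\frac{k!}{(d\mu^2)^{k}}\ \le\ \frac1{1-\mu^{-2}} . \tag{2}
$$

By Stirling's formula, the weight of $F$ in Theorem A equals $w_d(\mu)|\Delta|$, where $w_d(\mu)\sim\sqrt{d/(4\pi)}\,\mu^{-1}e^{-dI(\mu)}$. Let $\mathcal E(\mu_0)$ be the expected number of real eigenvalues of $B$ in $[\mu_0,\infty)$. For fixed $\mu_0>1$, it follows from (2) that

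$$
\int_{\mu_0}^\infty w_d\ \le\ \mathcal E(\mu_0)\ \le\ C\int_{\mu_0}^\infty w_d,\qquad\text{so}\qquad \mathcal E(\mu_0)=e^{-dI(\mu_0)+o(d)}. \tag{3}
$$

## 3. Below the threshold: no invariant cones

Suppose $K$ is invariant, and let $\mathbf v\in K$, $\mathbf v^*\in K^*$ be unit Perron eigenvectors of $\bar A$ and $\bar A^T$. The numbers $(\mathbf v^*,\Pi\mathbf v)$, where $\Pi$ runs over the products of length $n$, are nonnegative. A weighted mean of them equals $(\mathbf v^*,\bar A^n\mathbf v)\le\rho(\bar A)^n$. We are going to show that so many of these numbers cannot be small in modulus at once.

**Definition 2.** A *pattern* is a sequence $\mathcal S=(S_1,\dots,S_n)$ of nonempty orthonormal systems in $\mathbb R^m$. We denote by $M_{\mathcal S}(\mathbf x,\mathbf y)$ the arithmetic mean of the numbers

$$
\bigl|\bigl(\mathbf y,\ G(\mathbf t_n)\cdots G(\mathbf t_1)\,\mathbf x\bigr)\bigr|,\qquad \mathbf t_1\in S_1,\ \dots,\ \mathbf t_n\in S_n .
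$$

Given $\eta,L>0$, the pattern is *admissible* if $n\le L\log d$ and, for some $p$ with $1<p<n$, the following hold:

1. each of $S_1,S_p,S_n$ consists of one vector;
2. the vectors of $S_1$ and $S_n$ are at distance at least $\eta$ from the line $\mathbb R\mathbf u$;
3. both $|S_1|\cdots|S_{p-1}|$ and $|S_{p+1}|\cdots|S_n|$ lie in $[d^{1/2+\eta},d^{3/4}]$.

**Proposition 1.** *For all $\varepsilon,\eta,L>0$, there is $c>0$ such that, for each admissible pattern $\mathcal S$, the following holds with probability at least $1-e^{-c\,d\log d}$. Whenever $\mathbf v,\mathbf v^*$ are unit eigenvectors of $B$ and $B^T$ with the same real eigenvalue,*

$$
M_{\mathcal S}(\mathbf v,\mathbf v^*)\ \ge\ d^{-1/2-\varepsilon}.
$$

The proof rests on two lemmas.

**Lemma 1.** *Fix $\theta\in(0,1/4]$ and put $q=2\lfloor\theta d/2\rfloor$. If $\Gamma$ is a Gaussian $k'\times k$ matrix with $k\le d^{4/5}$ and $k'\ge d-d^{4/5}$, then $\mathbb E\,s(\Gamma)^{-q}\le e^{\theta q}$.*

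*Proof.* We have $s(\Gamma)^{-1}=\max_{\|\mathbf z\|=1}\|(\Gamma^T\Gamma)^{-1/2}\mathbf z\|$. For a fixed unit vector $\mathbf z$, the variable $d\,\|(\Gamma^T\Gamma)^{-1/2}\mathbf z\|^{-2}$ has the $\chi^2$ distribution with $\nu=k'-k+1$ degrees of freedom. Its moment of order $-q/2$ equals

$$\frac{1}{(\nu-2)(\nu-4)\cdots(\nu-q)}\ \le\ (\nu-q)^{-q/2}.$$

Replace the unit sphere by a $(1/d)$-net of at most $(3d)^k$ points. We get

$$
\mathbb E\,s(\Gamma)^{-q}\ \le\ (1-1/d)^{-q}\,(3d)^k\Bigl(\frac d{\nu-q}\Bigr)^{q/2}\ =\ \exp\Bigl(q\bigl(-\tfrac12\log(1-\theta)+o(1)\bigr)\Bigr).
$$

Since $-\frac12\log(1-\theta)<\theta$, the lemma follows. $\Box$

**Lemma 2.** *For fixed $\varepsilon,\eta,L>0$, every admissible pattern $\mathcal S$, and all nonrandom unit vectors $\mathbf x,\mathbf y$,*

$$
\mathbb P\bigl(M_{\mathcal S}(\mathbf x,\mathbf y)\le2d^{-1/2-\varepsilon}\ \big|\ B\mathbf x,\ B^T\mathbf y\bigr)\ \le\ e^{-c\,d\log d}.
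$$

*Proof.* Put $X_0=\mathbf x$, $Y_0=\mathbf y$ and, writing blocks side by side,

$$
X_l=\bigl[G(\mathbf t)X_{l-1}\bigr]_{\mathbf t\in S_l}\quad(l\le p-1),\qquad Y_l=\bigl[G(\mathbf t)^TY_{l-1}\bigr]_{\mathbf t\in S_{n+1-l}}\quad(l\le n-p).
$$

Then $M_{\mathcal S}(\mathbf x,\mathbf y)$ is the mean modulus of the entries of $Y_{n-p}^T\,G(\mathbf t_p)\,X_{p-1}$. Let $E_l$ be the span of the columns of $X_0,\dots,X_l$, and let $Z_l=P_{E_{l-1}^\perp}X_l$. Define $E_l'$ and $Z_l'$ from the matrices $Y_l$ in the same way.

We reveal the matrices gradually, by the usual Gaussian conditioning (see, for instance, [B]). In the *state* $(E,E')$ we know all $G_j$ on the subspace $E$ and all $G_j^T$ on the subspace $E'$. Each enlargement of $E$ or $E'$ will be determined by what is already known. Therefore, in every state, the compressions of $G_1,\dots,G_m$ acting from $E^\perp$ to $E'^\perp$ are conditionally independent and Gaussian.

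*The first step.* Given $B\mathbf x$ and $B^T\mathbf y$, let $W$ be the orthogonal complement of $\mathbf x,\mathbf y,B\mathbf x,B^T\mathbf y$. Let $\mathbf t_1^\perp,\mathbf t_n^\perp$ be the components of $\mathbf t_1,\mathbf t_n$ orthogonal to $\mathbf u$. Then

$$
P_WX_1=P_WG(\mathbf t_1^\perp)\,\mathbf x,\qquad P_WY_1=P_WG(\mathbf t_n^\perp)^T\mathbf y .
$$

The two matrices $G(\mathbf t_1^\perp),G(\mathbf t_n^\perp)$ are jointly independent of $B$. The two vectors are uncorrelated because $W\perp\mathbf x,\mathbf y$. By admissibility, $s(Z_1)\ge\eta\,s(\Gamma_1)$ and $s(Z'_1)\ge\eta\,s(\Gamma'_1)$, where $\Gamma_1,\Gamma_1'$ are conditionally independent Gaussian columns in $W$. We now pass to the state $(E_0,E_0')$.

*The next steps.* Suppose we are in the state $(E_{l-1},E_0')$, where $1\le l\le p-2$. Then $X_l$ is known. Write $Z_l=QR$, where $Q$ has orthonormal columns and $R$ is square. Let $W$ be the orthogonal complement of $E_l$, of $E_0'$, and of the columns of the known matrices $G(\mathbf t)(X_l-Z_l)$, $\mathbf t\in S_{l+1}$. Then

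$$
P_WZ_{l+1}=P_WX_{l+1}=\Gamma_{l+1}\operatorname{diag}(R,\dots,R),\qquad \Gamma_{l+1}=\bigl[P_WG(\mathbf t)Q\bigr]_{\mathbf t\in S_{l+1}} .
$$

Since $S_{l+1}$ is orthonormal, $\Gamma_{l+1}$ is conditionally Gaussian in an orthonormal basis of $W$. Also,

$$s(Z_{l+1})\ \ge\ s(\Gamma_{l+1})\,s(Z_l).$$

We pass to the state $(E_l,E_0')$, in which $\Gamma_{l+1}$ becomes known.

Having reached $(E_{p-2},E'_0)$, we treat the matrices $Y_l$ in the same way, with $E_{p-2}$ in place of $E'_0$. We end in the state $(E_{p-2},E'_{n-p-1})$.

Altogether $n-1$ Gaussian matrices have appeared. Each has at most $d^{3/4}$ columns, and each space $W$ has codimension at most $(n+2)d^{3/4}\le d^{4/5}$. Put $\xi=s(Z_{p-1})\,s(Z'_{n-p})$. Applying Lemma 1 successively with $\theta=\min\{1/4,\ \varepsilon/(4L)\}$, we obtain

$$\mathbb E\bigl[\xi^{-q}\mid B\mathbf x,B^T\mathbf y\bigr]\ \le\ \eta^{-2q}e^{n\theta q}\ \le\ (\eta^{-2}d^{\varepsilon/4})^q .$$

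By Markov's inequality, the conditional probability that $\xi<d^{-\varepsilon/2}$ is at most $(\eta^{-2}d^{-\varepsilon/4})^q\le e^{-c\,d\log d}$.

*The middle factor.* In the final state, $Y_{n-p}^TG(\mathbf t_p)X_{p-1}$ differs by a known matrix from

$$(Z'_{n-p})^T\,G(\mathbf t_p)\,Z_{p-1}\ =\ R'^T\,\Gamma R .$$

Here $\Gamma$ is conditionally Gaussian, and $R,R'$ are known square matrices with $s(R)s(R')=\xi$. The number $\nu$ of entries of $\Gamma$ is at least $d^{1+2\eta}$. The conditional density of $R'^T\Gamma R$ in $\mathbb R^\nu$ is at most $(\sqrt d/\xi)^\nu$.

The set of vectors in $\mathbb R^\nu$ whose coordinates have mean modulus at most $a$ has volume $(2\nu a)^\nu/\nu!\le(6a)^\nu$. Hence, if $\xi\ge d^{-\varepsilon/2}$, the conditional probability that $M_{\mathcal S}(\mathbf x,\mathbf y)\le2d^{-1/2-\varepsilon}$ is at most $(12\,d^{-\varepsilon/2})^\nu\le\exp(-d^{1+2\eta})$. $\Box$

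The eigenvectors depend on the matrices, so Lemma 2 does not apply to them directly. We use a very fine net. Its size is compensated by the probability that a given pair of its points is close to being a pair of eigenvectors.

*Proof of Proposition 1.* By (1), outside an event of probability at most $e^{-d\log d}$, we have $\|G(\mathbf t)\|\le\log d$ for all unit $\mathbf t$. Put $\gamma=e^{-\sqrt d}$. Choose a $\gamma$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\gamma)^d$ points, and a $\gamma$-net of $[-\log d,\log d]$ with at most $3\gamma^{-1}\log d$ points.

Suppose the norm bound holds and the assertion fails. Approximating the eigenvalue and the eigenvectors, we find points $\mu,\mathbf x,\mathbf y$ of the nets such that

$$
\|B\mathbf x-\mu\mathbf x\|\le3\gamma\log d,\qquad \|B^T\mathbf y-\mu\mathbf y\|\le3\gamma\log d, \tag{4}
$$

$$
M_{\mathcal S}(\mathbf x,\mathbf y)\ \le\ d^{-1/2-\varepsilon}+2\gamma(\log d)^n\ \le\ 2d^{-1/2-\varepsilon}. \tag{5}
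$$

Fix $\mu,\mathbf x,\mathbf y$. The vectors $B\mathbf x$ and $P_{\mathbf x^\perp}B^T\mathbf y$ are independent and Gaussian, of dimensions $d$ and $d-1$. A Gaussian vector of dimension $k\in\{d-1,d\}$ falls in a given ball of radius $a$ with probability at most $(ed/k)^{k/2}a^k\le(2a)^k$. Thus (4) has probability at most $(6\gamma\log d)^{2d-1}$.

Given (4), inequality (5) has probability at most $e^{-c\,d\log d}$ by Lemma 2. The sum over the nets does not exceed

$$
(18\log d)^{2d}\,\gamma^{-2}\,e^{-c\,d\log d}\ =\ e^{-(c-o(1))\,d\log d}. \qquad\Box
$$

*Proof of Theorem 2 a).* Write $\bar{\mathbf t}=\sum_{i=1}^\ell h_i\mathbf t^i$, where $\mathbf t^i\in T$, $h_i>0$ and $\sum h_i=1$. Necessarily $(\mathbf u,\mathbf t^i)=\sigma$ for all $i$. So each $\mathbf t^i$ is at distance $\sqrt{1-\sigma^2}$ from $\mathbb R\mathbf u$, and their span has dimension at least two. Choose an orthonormal pair $S$ in this span. There is $H\ge1$ such that both vectors of $S$ have the form $\sum_i\alpha_i\mathbf t^i$ with $|\alpha_i|\le Hh_i$.

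Put $k=\lceil\frac23\log_2d\rceil$ and $n=\lfloor L\log d\rfloor$, where $L$ is a large constant. Consider all patterns of length $n$ that have $S$ at the places

$$
2,\dots,k+1\qquad\text{and}\qquad k+3,\dots,2k+2, \tag{6}
$$

and one of the vectors $\mathbf t^i$ at each remaining place. They are admissible with $p=k+2$ and $\eta=\min\{1/6,\sqrt{1-\sigma^2}\}$. Their number is at most $\ell^n=d^{O(1)}$. Hence, outside an event of probability $e^{-c\,d\log d}$, the conclusion of Proposition 1 with $\varepsilon=1/2$ holds for all of them.

Suppose that it holds and that $K$ is an invariant cone. By the Krein–Rutman theorem, $\bar A$ and $\bar A^T$ have unit eigenvectors $\mathbf v\in K$ and $\mathbf v^*\in K^*$ with the eigenvalue $\rho(\bar A)$. Average the inequalities $1/d\le M_{\mathcal S}(\mathbf v,\mathbf v^*)$ over our patterns, giving the vector $\mathbf t^i$ the weight $h_i$ at each remaining place. Then expand the vectors of $S$. All the numbers $(\mathbf v^*,G(\mathbf t^{i_n})\cdots G(\mathbf t^{i_1})\mathbf v)$ are nonnegative, so

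$$
\frac1d\ \le\ H^{2k}\sum_{i_1,\dots,i_n}h_{i_1}\cdots h_{i_n}\bigl(\mathbf v^*,G(\mathbf t^{i_n})\cdots G(\mathbf t^{i_1})\mathbf v\bigr)\ =\ H^{2k}(\mathbf v^*,\bar A^n\mathbf v)\ \le\ H^{2k}\rho(\bar A)^n .
$$

Therefore $\log\rho(\bar A)\ge-(1+\frac43\log_2H)/L-o(1)$. This exceeds $\log\lambda$ if $L$ is large enough. $\Box$

## 4. Above the threshold: construction of a cone

An outlying eigenvalue of $\bar A$ acts on every matrix of $\mathcal A$ as a perturbation of rank one; compare the outliers in [T]. We show that this perturbation dominates the rest along all products simultaneously.

We first need a bound on the growth of products. It can also be deduced from strong asymptotic freeness [HT, S], and for powers of one matrix it goes back to [BY]. We include a direct proof.

**Lemma 3.** *For every $r>1$, there is $C$ such that, with probability tending to $1$, we have $\|G(\mathbf t_k)\cdots G(\mathbf t_1)\|\le Cr^k$ for all $k$ and all unit vectors $\mathbf t_1,\dots,\mathbf t_k$.*

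*Proof.* Take $\varepsilon\in(0,1)$ with $(1+\varepsilon)^3\le r$. Fix $k$, a product $\Pi=G(\mathbf t_k)\cdots G(\mathbf t_1)$, and a unit vector $\mathbf x_0$. Put $\mathbf x_l=G(\mathbf t_l)\mathbf x_{l-1}$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the Gram–Schmidt orthonormalization of $\mathbf x_0,\dots,\mathbf x_{k-1}$.

The vector $\mathbf e_{l+1}$ is determined by the vectors $G_j\mathbf e_i$ with $i\le l$. Hence the $d\times mk$ matrix $\Gamma$ with the columns $G_j\mathbf e_i$ is Gaussian. We have $\mathbf x_l=\Gamma\mathbf z$ for some $\mathbf z$ with $\|\mathbf z\|=\|\mathbf x_{l-1}\|$, so $\|\Pi\mathbf x_0\|\le\|\Gamma\|^k$. By (1),

$$\mathbb P\bigl(\|\Pi\mathbf x_0\|>(1+\varepsilon)^k\bigr)\ \le\ e^{-d\varepsilon^2/8}.$$

Now let $\mathbf x_0$ be uniform on the sphere and independent of the matrices. Its scalar product with the top right singular vector of $\Pi$ exceeds $\varepsilon/4$ with probability $(1-\varepsilon^2/16)^{d/2+o(d)}\ge e^{-d\varepsilon^2/16}$. By Fubini's theorem,

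$$\mathbb P\bigl(\|\Pi\|>4\varepsilon^{-1}(1+\varepsilon)^k\bigr)\ \le\ e^{-d\varepsilon^2/16}.$$

Choose $k_0$ with $(1+\varepsilon)^{k_0}\ge4/\varepsilon$. Choose also a finite set $T_0$ of unit vectors such that $(1+\varepsilon)\operatorname{co}T_0$ contains the unit ball. Apply the last estimate to the finitely many products with $k\le k_0$ and $\mathbf t_i\in T_0$. By multilinearity, with probability tending to $1$, we have $\|\Pi\|\le4\varepsilon^{-1}(1+\varepsilon)^{2k}$ for all $k\le k_0$ and all unit $\mathbf t_i$. For $k=k_0$, this bound is at most $r^{k_0}$. It remains to cut a long product into blocks of length $k_0$. $\Box$

The next statement covers products of all lengths, as needed for Theorem 2, and products of logarithmic length, as needed in Section 5.

**Proposition 2.** *Fix $\mu_0>1$ and put $\lambda_0=\sigma\mu_0$. Assume that either*

**i)** *$\lambda_0>1$ and $n=\infty$, or*

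**ii)** *$\lambda_0>e^{-1/(2\beta)}$ and $n\le\beta\log d$, where $\beta>0$ is fixed.*

*Call a real eigenvalue $\mu\ge\mu_0$ of $B$ **good** if it is simple, exceeds the moduli of all other eigenvalues, and has right and left eigenvectors $\mathbf v,\mathbf v^*$ such that $(\mathbf v^*,\Pi\mathbf v)>0$ for all products $\Pi$ of at most $n$ matrices from $\mathcal A$, including the empty product. Then $B$ has a good eigenvalue with probability $(1-o(1))\,\mathcal E(\mu_0)$.*

*Proof.* We have $G(\mathbf t)=(\mathbf u,\mathbf t)B+G(\mathbf t-(\mathbf u,\mathbf t)\mathbf u)$. The family of the second terms is independent of $B$, and its distribution is invariant under simultaneous orthogonal conjugation. So Theorem A applies to the conditional probability, given $B$, that an eigenvalue is not good. It leads to the model

$$
G(\mathbf t)=\begin{bmatrix}\mu\,(\mathbf u,\mathbf t)+a(\mathbf t)&\mathbf b(\mathbf t)^T\\ \mathbf g(\mathbf t)&D(\mathbf t)\end{bmatrix},\qquad a(\mathbf u)=0,\quad\mathbf g(\mathbf u)=0. \tag{7}
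$$

Here $a,\mathbf b,\mathbf g,D$ are independent random linear functions of $\mathbf t$. For a unit $\mathbf t$, their entries are independent centered normal variables of variance at most $1/d$. The matrices $D(\mathbf t)$ are defined like $G(\mathbf t)$, in size $d-1$.

It suffices to prove that, in the model (7), the eigenvalue $\mu$ is good with probability $1-o(1)$ uniformly in $\mu\ge\mu_0$. Indeed, by (2), (3) and the Cauchy–Schwarz inequality, the expected number of eigenvalues in $[\mu_0,\infty)$ that are not good is then $o(\mathcal E(\mu_0))$. Since at most one eigenvalue is good, the proposition will follow.

Choose $r\in(1,\mu_0)$ and $\alpha\in(0,\lambda_0)$ so that $r/\alpha<1$ in case i) and $r/\alpha<e^{1/(2\beta)}$ in case ii). Put $\delta=d^{-1/2}\log d$. In both cases,

$$
\omega\ :=\ \delta\sum_{l=1}^n(r/\alpha)^l\ \to\ 0 .
$$

Let $r_1=r^{1/3}$. By Lemma 3 and (1), with probability tending to $1$, for all $k$ and all unit arguments,

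$$
\|D(\mathbf t_k)\cdots D(\mathbf t_1)\|\le Cr_1^k,\qquad\|\mathbf b(\mathbf t)\|\le C,\qquad|a(\mathbf t)|\le\delta .
$$

Then $\rho(D(\mathbf u))\le r_1<\mu$, so $\mu$ is a simple dominant eigenvalue of $B$. Its right and left eigenvectors are

$$\mathbf v=\begin{bmatrix}1\\0\end{bmatrix},\qquad \mathbf v^*=\begin{bmatrix}1\\ \mathbf z\end{bmatrix},\qquad \mathbf z=(\mu\,\mathrm{Id}-D(\mathbf u)^T)^{-1}\mathbf b(\mathbf u).$$

The Neumann series gives $\|\mathbf z\|\le C$ uniformly in $\mu\ge\mu_0$.

We claim that, with probability tending to $1$,

$$
\bigl|\bigl(\mathbf w,\ D(\mathbf t_k)\cdots D(\mathbf t_1)\,\mathbf g(\mathbf t_0)\bigr)\bigr|\ \le\ \delta\,r^k \tag{8}
$$

for all $k\ge0$, all unit $\mathbf t_0,\dots,\mathbf t_k$, and all $\mathbf w\in\{\mathbf z\}\cup\{\mathbf b(\mathbf t):\|\mathbf t\|=1\}$.

Take a finite set $T_0$ of unit vectors such that $r_1\operatorname{co}T_0$ contains the unit ball, and first let all the arguments lie in $T_0$. Given $\mathbf b$ and $D$, the scalar product in (8) is a centered normal variable with standard deviation at most $Cr_1^k/\sqrt d$. Its modulus exceeds $\delta r_1^{2k-2}$ with probability at most $2\exp(-c\,r_1^{2k}\log^2d)$. There are at most $(|T_0|+1)^{k+2}$ such variables for each $k$, so the sum of all these probabilities tends to zero. Passing from $T_0$ to the whole sphere costs a factor of at most $r_1^{k+2}$. This proves (8).

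Now take any $\mathbf t_1,\mathbf t_2,\ldots\in T$. Let $f_k$ be the first coordinate of $G(\mathbf t_k)\cdots G(\mathbf t_1)\mathbf v$, and let $\mathbf y_k$ be the vector of its other coordinates. Then $f_0=1$, $\mathbf y_0=0$, and

$$
f_{k+1}=\bigl(\mu(\mathbf u,\mathbf t_{k+1})+a(\mathbf t_{k+1})\bigr)f_k+\bigl(\mathbf b(\mathbf t_{k+1}),\mathbf y_k\bigr),\qquad
\mathbf y_k=\sum_{j=0}^{k-1}f_j\,D(\mathbf t_k)\cdots D(\mathbf t_{j+2})\,\mathbf g(\mathbf t_{j+1}).
$$

Suppose that $k\le n$ and $f_{j+1}\ge\alpha f_j$ for all $j<k$. Then $0<f_j\le\alpha^{j-k}f_k$, and (8) yields

$$|(\mathbf w,\mathbf y_k)|\ \le\ \delta\sum_{j=0}^{k-1}f_j\,r^{k-j-1}\ \le\ \omega f_k .$$

Since $\mu(\mathbf u,\mathbf t_{k+1})\ge\lambda_0$, we obtain $f_{k+1}\ge(\lambda_0-\delta-\omega)f_k\ge\alpha f_k$. Thus the induction continues. Finally, for every $k\le n$,

$$
\bigl(\mathbf v^*,G(\mathbf t_k)\cdots G(\mathbf t_1)\mathbf v\bigr)=f_k+(\mathbf z,\mathbf y_k)\ \ge\ (1-\omega)f_k\ >\ 0 . \qquad\Box
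$$

*Proof of Theorem 2 b).* Apply Proposition 2 i) with $\mu_0=\lambda/\sigma$. The condition in the theorem has probability at most $\mathcal E(\mu_0)$. So, given this condition, a good eigenvalue exists with probability tending to $1$.

In that case let $K$ be the closed conic hull of all the vectors $\Pi\mathbf v$. It is mapped into itself by $\mathcal A$ and lies in the half-space $(\mathbf v^*,\cdot)\ge0$. Hence $K-K\ne\{0\}$ and $K\cap(-K)\ne\mathbb R^d$ are common invariant subspaces of $\mathcal A$, and therefore of $G_1$ and $G_2$.

Almost surely, $G_1$ has finitely many invariant subspaces, and $G_2$ preserves none of the nontrivial ones. Thus $K-K=\mathbb R^d$ and $K\cap(-K)=\{0\}$, so the cone $K$ is proper. $\Box$

*Proof of Theorem 1.* For each $\lambda>1$, the preceding proof and (3) bound the probability from below by $e^{-dI(\lambda/\sigma)+o(d)}$.

Now let $\sigma<\lambda<1$. If $\mathcal A$ has an invariant cone, then $\rho(\bar A)/\sigma$ is a real eigenvalue of $B$. By Theorem 2 a) and (3), the probability is at most

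$$e^{-c\,d\log d}+\mathcal E(\lambda/\sigma)\ =\ e^{-dI(\lambda/\sigma)+o(d)}.$$

Let $\lambda\to1$ in both bounds. $\Box$

**Corollary 1.** *Given that a Gaussian family has an invariant cone, $\rho(\bar A)\to1$ in probability.*

*Proof.* Divide the bound of Theorem 2 a), for $\lambda<1$, and the bound $\mathcal E(\lambda/\sigma)$, for $\lambda>1$, by the probability in Theorem 1. Both ratios tend to zero, since $I$ increases strictly on $[1,\infty)$. $\Box$

## 5. How long does the Primal-Dual Algorithm run?

In this section we consider the independent case. Let us recall how the Primal-Dual Algorithm [MP, Algorithm 2] works.

It takes the right and left Perron eigenvectors $\mathbf v,\mathbf v^*$ of $\bar A$ with $(\mathbf v,\mathbf v^*)\ge0$, and it stops at once if they do not exist or are not simple. After $j$ iterations it has generators of two cones. These are the conic hulls of the vectors $\Pi\mathbf v$ and of the vectors $\Pi^T\mathbf v^*$, where $\Pi$ runs over the products of length at most $j$. It stops when a generator of the first cone makes an obtuse angle with a generator of the second.

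Let $N$ be the number of iterations. Thus $N>j$ precisely when $\bar A$ has a simple Perron eigenvalue and

$$
(\mathbf v^*,\Pi\mathbf v)\ \ge\ 0\qquad\text{for all products }\Pi\text{ of length at most }2j . \tag{9}
$$

For an irreducible family, $N=\infty$ is equivalent to the existence of an invariant cone [MP, Theorem 4]. So Theorem 1 may be viewed as the case $\tau=\infty$ of the next result.

**Theorem 3.** *For $m\ge2$ independent Gaussian matrices and every fixed $\tau>0$,*

$$
\mathbb P(N>\tau\log d)\ =\ e^{-dI(\mu_\tau)+o(d)},\qquad \mu_\tau=\max\bigl\{1,\ \sqrt m\,e^{-1/(4\tau)}\bigr\}.
$$

*Proof.* Put $n=2\lfloor\tau\log d\rfloor$. For each $\mu_0>\mu_\tau$, Proposition 2 ii) applies with $\beta=2\tau$, and a good eigenvalue ensures (9). Hence $\mathbb P(N>\tau\log d)\ge e^{-dI(\mu_0)+o(d)}$. Letting $\mu_0\to\mu_\tau$ proves the lower bound.

The upper bound is trivial if $\mu_\tau=1$. Otherwise $2\tau\log m>1$, and we choose $\eta\in(0,1/6)$ with $1+2\eta<2\tau\log m$. Let $k$ be the least integer with $m^k\ge d^{1/2+\eta}$. Then $2k+3\le n$ for large $d$.

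Consider the patterns of length $n$ that have the whole standard basis at the places (6) and one basis vector at each remaining place. They are admissible, and their number is $d^{O(1)}$. They split the products of length $n$ into classes of equal size.

If $N>\tau\log d$, then by (9) the mean of $M_{\mathcal S}(\mathbf v,\mathbf v^*)$ over these patterns equals $(\mathbf v^*,\bar A^n\mathbf v)$. For unit eigenvectors this is at most $\rho(\bar A)^n$. Fix $\varepsilon>0$. By Proposition 1, outside an event of probability $e^{-c\,d\log d}$, we get

$$\rho(\bar A)^n\ \ge\ d^{-1/2-\varepsilon}.$$

Consequently $B=\sqrt m\,\bar A$ has a real eigenvalue not less than $\mu'=\sqrt m\,e^{-(1+3\varepsilon)/(4\tau)}$. For small $\varepsilon$ we have $\mu'>1$, and (3) gives $\mathbb P(N>\tau\log d)\le e^{-dI(\mu')+o(d)}$. It remains to let $\varepsilon\to0$. $\Box$

**Corollary 2.** *In the independent case, $\mathbb P(N>\tau\log d)$ is exponentially small in $d$ if and only if $\tau>1/(2\log m)$. Moreover, for every $\varepsilon>0$ there is $\tau$ such that the algorithm certifies the absence of an invariant cone within $\tau\log d$ iterations, except with probability at most $(m\,e^{1-m}+\varepsilon)^{d/2}$.*

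In $\tau\log d$ iterations the algorithm generates $O(d^{\tau\log m})$ vectors. Thus, for every $\varepsilon>0$, already $d^{1/2+\varepsilon}$ vectors suffice with probability exponentially close to $1$. Polynomially many vectors bring the exponent of the failure probability arbitrarily close to the optimal one, which is given by Theorem 1.

## 6. Examples

**Example 1. Independent matrices.** The probability of an invariant cone is $(0.857\ldots)^{d+o(d)}$ for a pair and $(0.637\ldots)^{d+o(d)}$ for a triple.

These rates do not change if we condition on each matrix having a Perron eigenvalue, as in the experiments of [MP]. Indeed, that condition is necessary for an invariant cone. By Proposition 2 ii), with $\mu_0$ close to $1$ and $\beta$ small, it holds for one Gaussian matrix with probability $e^{-o(d)}$. By independence, the same is true for $m$ matrices.

**Example 2. Correlated pairs.** Let the corresponding entries of two Gaussian matrices be jointly normal with correlation $\varrho\in(-1,1)$, independently over the positions. Then $\sigma^2=(1+\varrho)/2$, and the probability of an invariant cone is

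$$
\left(\frac2{1+\varrho}\,\exp\Bigl(-\frac{1-\varrho}{1+\varrho}\Bigr)\right)^{d/2+o(d)} .
$$

In particular, a pair with $\varrho=2/m-1$ has the same rate as $m$ independent matrices.

**Example 3. Systems with uncertain parameters.** Consider the family

$$\bigl\{G_1+x_2G_2+\dots+x_mG_m:\ (x_2,\dots,x_m)\in U\bigr\},$$

where $U\subset\mathbb R^{m-1}$ is a convex body symmetric about the origin. Put $R=\max_{\mathbf x\in U}\|\mathbf x\|$. After normalizing the coefficients we have $\tan\varphi=R$. Hence the whole family has an invariant cone with probability

$$
\bigl((1+R^2)\,e^{-R^2}\bigr)^{d/2+o(d)} .
$$

The rate depends neither on the number of parameters nor on the shape of $U$. It equals the rate for just two matrices of the family, those at the ends of a diameter of $U$.

**Remark 2.** All the results are asymptotic and concern Gaussian entries with fixed $m$ and $T$. We have not determined the terms $o(d)$, so the formulas should not be read as numerical predictions for the small dimensions tested in [MP]. The width of the critical window around $\rho(\bar A)=1$ also remains open.
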